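# ON THE LOCAL CONVERGENCE OF THE PROJECTED COLEMAN-LI NEWTON METHOD AT DEGENERATE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-scaling interior-point Newton method with the Coleman-Li scaling is known to lose its quadratic rate when strict complementarity fails. We ask whether it remains locally convergent at all. For the projected method without globalization, and under the strong second order sufficiency condition, the answer depends on the number $m$ of degenerate indices. For $m\le 2$, it converges from every nearby interior point with R-factor at most $1/2$. For $m=3$, it still converges R-linearly, but the factor can be arbitrarily close to one. For every $m\ge4$, there is a strictly convex quadratic program on which it fails to converge from an open set of starting points that accumulates at the solution.

**Key Words.** Newton's method, affine scaling, interior-point method, degeneracy, linear convergence, nonconvergence.

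## 1 Introduction

This paper deals with the bound constrained problem

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal B:=\{x\in\mathbb R^n : l\le x\le u\},\tag{P}$$

where the bounds $l_i<u_i$ are finite and $f$ is twice continuously differentiable on an open set containing $\mathcal B$. We write $g:=\nabla f$. Coleman and Li [4, 5] express the first order conditions of (P) as $D(x)g(x)=0$, where $D(x)$ is diagonal. In the form used in [7, 8], its entries are

$$d_i(x):=\begin{cases}x_i-l_i&\text{if } g_i(x)>0,\\ u_i-x_i&\text{if } g_i(x)<0,\\ \min\{x_i-l_i,u_i-x_i\}&\text{if } g_i(x)=0.\end{cases}$$

An index $i$ is *degenerate* at a solution $x^*$ if $x_i^*\in\{l_i,u_i\}$ and $g_i(x^*)=0$. In the absence of such indices, the Newton-type method of [4, 5] is locally quadratically convergent under a second order condition.

Heinkenschloss, Ulbrich, and Ulbrich [7] showed by an example that degeneracy can destroy this rate. They restored it by modifying the scaling and by keeping the iterates feasible with a projection. Kanzow and Klug [8] traced the difficulty to singular generalized Jacobians and designed a scaling that identifies the degenerate indices. They also ran the projected method with the original Coleman-Li scaling on two degenerate problems. In both runs, the error is eventually halved at each iteration [8, Tables 1 and 4].

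This suggests that degeneracy costs the Coleman-Li scaling only its speed. However, the two test problems have two and three degenerate indices, and we show that three is exactly the largest number for which local convergence is guaranteed. Let $x^*$ be a stationary point that satisfies the strong second order sufficiency condition and has $m$ degenerate indices. We prove the following for the projected method.

- If $m\le2$, it converges from every interior point near $x^*$ with R-factor at most $1/2$. This bound is attained.
- If $m=3$, it converges R-linearly from every interior point near $x^*$. Every rate in $(2/3,1)$ occurs for some strictly convex quadratic program.
- For each $m\ge4$, there is a strictly convex quadratic program with an open set of starting points, accumulating at $x^*$, from which the iterates have no stationary accumulation point.

We also give conditions on the Hessian that ensure local convergence for arbitrary $m$.

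To our knowledge, neither convergence from a full interior neighbourhood nor its failure has been established before for this method at degenerate solutions. The theory of Newton's method at singular solutions gives the rate $1/2$ from starlike sets of starting points, see Griewank [6] and Oberlin and Wright [11]. It needs a differentiable equation, whereas the Jacobian of $D(x)g(x)$ can jump where some $g_i$ changes sign. It is well known that projecting a Newton step can increase $f$, see Bertsekas [3]; our counterexample makes this happen indefinitely. The closest result in spirit is due to Ben Gharbia and Gilbert [1], who show that the Newton-min method for P-matrix complementarity problems converges in dimensions one and two and can cycle in higher dimensions. That method is locally convergent, whereas the failure found here occurs from starting points arbitrarily close to the solution.

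Section 2 states the method and derives a limiting iteration in $\mathbb R^m$, which is analysed in Section 3. The local convergence theorem follows in Section 4. Section 5 contains the examples, and Section 6 some final remarks.

Notation: $\|\cdot\|$ is the Euclidean norm, and $P_{\mathcal B}$ is the projection onto $\mathcal B$. We put $y_+:=\max\{y,0\}$ and $y_-:=\max\{-y,0\}$ componentwise. The *comparison matrix* $\langle A\rangle$ of a square matrix $A$ has diagonal entries $|A_{ii}|$ and off-diagonal entries $-|A_{ij}|$.

## 2 The Method and Its Limiting Iteration

The Coleman-Li step $s$ at an interior point solves $(D\nabla^2f+\operatorname{diag}(|g_i|))s=-Dg$. We divide this system by $D$ and set

$$E(x):=\operatorname{diag}\big(E_1(x),\dots,E_n(x)\big),\qquad E_i(x):=|g_i(x)|/d_i(x).$$

The following method is Algorithm 4.3 of [8] with the Coleman-Li data from Section 6 of that paper and without a stopping test.

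**Algorithm 2.1** (Projected Coleman-Li Newton Method)

(S.0) Choose $x^0\in\operatorname{int}(\mathcal B)$ and $\sigma\in(0,1)$. Set $k:=0$.

(S.1) Solve $\big(\nabla^2f(x^k)+E(x^k)\big)s^k=-g(x^k)$ and put $\hat x^k:=x^k+s^k$.

(S.2) Put $\sigma_k:=\max\{\sigma,\,1-\|P_{\mathcal B}(\hat x^k)-x^k\|\}$.

(S.3) Set $x^{k+1}:=x^k+\sigma_k\big(P_{\mathcal B}(\hat x^k)-x^k\big)$, increase $k$ by one, and go to (S.1).

All iterates are interior. When discussing a single iteration, we write $x,\hat x,x^+$ for $x^k,\hat x^k,x^{k+1}$. Note that

$$x^+=P_{\mathcal B}(\hat x)+(1-\sigma_k)\big(x-P_{\mathcal B}(\hat x)\big),\qquad 0\le1-\sigma_k\le\|\hat x-x\|.\tag{1}$$

Let $x^*$ satisfy the first order conditions of (P). The algorithm is invariant under translations and under sign changes of variables. We may therefore assume throughout that $x^*=0$ and that all active bounds are lower bounds. Let $I$ be the set of degenerate indices, $J$ the set of the other active indices, and $F$ the set of inactive indices. Put $m:=|I|$ and $H:=\nabla^2f(x^*)$.

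In Sections 2–4, we assume $m\ge1$ and the *strong second order sufficiency condition* (SSOSC), which says that the principal submatrix of $H$ with indices in $I\cup F$ is positive definite. Then

$$A:=H_{II}-H_{IF}H_{FF}^{-1}H_{FI}\in\mathbb R^{m\times m}\tag{2}$$

is positive definite as well. If $F$ is empty, then $A=H_{II}$.

**Lemma 2.2** *There are $\delta>0$ and $L\ge1$ such that, at every interior $x$ with $\|x\|\le\delta$, the iteration is well-defined and $\|\hat x\|,\|x^+\|\le L\|x\|$. Moreover, as $x\to0$,*

$$E_i(x)=O(\|x\|)\quad(i\in F),\qquad E_i(x)x_i=g_i(x)_++O(\|x\|^2)\quad(i\in I),\tag{3}$$

*and, up to errors of size $O(\|x\|^2)$,*

$$\hat x_J=0,\qquad x_J^+=0,\qquad x_I^+=(\hat x_I)_+,\qquad x_F^+=\hat x_F.\tag{4}$$

**Proof.** For $i\in I\cup F$, we have $g_i(x)=O(\|x\|)$. If $i\in F$, or if $i\in I$ and $g_i(x)<0$, then $d_i(x)$ is bounded away from zero. If $i\in I$ and $g_i(x)\ge0$, then $E_i(x)x_i=g_i(x)$. This proves (3).

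For $j\in J$, we have $E_j(x)=g_j(x)/x_j\to\infty$. By SSOSC, $H$ becomes positive definite when a sufficiently large constant is added to its diagonal entries in $J$. Since $E(x)\succeq0$, the matrices $\nabla^2f(x)+E(x)$ are uniformly positive definite near $0$. Now

$$\big(\nabla^2f(x)+E(x)\big)\hat x=\nabla^2f(x)x+\big(E(x)x-g(x)\big).$$

The last bracket vanishes on $J$ and is $O(\|x\|)$ elsewhere. Hence $\hat x=O(\|x\|)$. Row $j\in J$ of (S.1) gives

$$\hat x_j=-x_j\,[\nabla^2f(x)(\hat x-x)]_j/g_j(x)=O(\|x\|^2).$$

For small $\|x\|$, the point $\hat x$ can violate only the lower bounds with indices in $I\cup J$. The remaining claims therefore follow from (1). □

We next describe the iteration under infinite magnification. In the following definition, $y$ stands for the degenerate part of $\hat x$, while $v$ and $\gamma$ stand for the degenerate parts of $x$ and $g(x)$.

**Definition 2.3** A triple $(v,\gamma,y)$ of vectors in $\mathbb R^m$ is a *step* if $v\ge0$ and, with $h:=Ay$,

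$$h_i(v_i-y_i)\ge0,\qquad v_ih_i=(\gamma_i)_+(v_i-y_i)\qquad(i=1,\dots,m).\tag{5}$$

A sequence $\{y^k\}_{k\ge0}$ is an *orbit* if $(v^k,\gamma^k,y^k)$ is a step for every $k\ge1$, where

$$v^k:=y^{k-1}_+,\qquad \gamma^k:=Ay^{k-1}+H_{II}\,y^{k-1}_-.\tag{6}$$

The conditions (5) are closed, and they need not determine $y$ uniquely. This absorbs the discontinuity of the scaling.

**Lemma 2.4** *Let $x^{\nu,0}$ be interior points with $t_\nu:=\|x^{\nu,0}\|\to0$, and let $x^{\nu,k}$ be the corresponding iterates. Along a subsequence, $x^{\nu,k}/t_\nu$ converges to some $\xi^k$ for every $k$. Moreover, there is an orbit $\{y^k\}$ with*

$$\|y^0\|\le L,\qquad\|\xi^{k+1}\|\le c_0\|y^k\|\quad(k\ge0),$$

*where $c_0$ depends only on $H$ and the index sets.*

**Proof.** By Lemma 2.2, for fixed $k$ the points $x^{\nu,k}$ and $\hat x^{\nu,k}$ exist for large $\nu$ and have norm at most $L^{k+1}t_\nu$. A diagonal argument gives a subsequence along which $x^{\nu,k}/t_\nu\to\xi^k$ and $\hat x^{\nu,k}/t_\nu\to\eta^k$ for all $k$. Put $y^k:=\eta_I^k$. By (4),

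$$\eta^k_J=0,\qquad\xi_J^{k+1}=0,\qquad \xi_I^{k+1}=y^k_+,\qquad\xi_F^{k+1}=\eta_F^k.\tag{7}$$

For $i\in I\cup F$, we have $g_i(x)=(Hx)_i+o(\|x\|)$. So row $i$ of (S.1) reads

$$(H\hat x)_i+o(\|x\|)=E_i(x)(x_i-\hat x_i).\tag{8}$$

For $i\in F$, (3) and (8) yield $(H\eta^k)_i=0$. Hence $\eta_F^k=-H_{FF}^{-1}H_{FI}y^k$ and $(H\eta^k)_I=Ay^k$. Together with (7), this gives the norm estimate and

$$(H\xi^{k+1})_I=Ay^k+H_{II}y_-^k=\gamma^{k+1}.$$

For $i\in I$, multiply (8) by $(x_i-\hat x_i)/t_\nu^2$ and by $x_i/t_\nu^2$, respectively, and pass to the limit using (3). This gives the two relations in (5). □

## 3 Convergence of Orbits

We call $i$ a *leading index* of $y$ if $y_ih_i>0$, where always $h=Ay$. Every $y\neq0$ has one, since $A$ is positive definite.

**Lemma 3.1** *Let $(v,\gamma,y)$ be a step, and let $Q:=\{i: v_i>0,\ \gamma_i>0\}$.*

*(a) If $v=0$, then $y=0$.*

*(b) If $h_i<0$, then $y_i\ge v_i$. In particular, $y_i<0$ implies $h_i\ge0$.*

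*(c) If $i$ is a leading index, then $i\in Q$, $0<y_i<v_i$, and $y_ih_i\le v_i\gamma_i/4$.*

*(d) If $v_i=0<\gamma_i$, then $y_i=0$.*

*(e) If $y\not\ge0$, then there are $i,j$ with $y_i>0>y_j$ and $A_{ij}>0$.*

**Proof.** If $v=0$, summing the inequalities in (5) gives $y^TAy\le0$, which proves (a). Statements (b) and (d) are immediate from (5).

For a leading index, (b) gives $y_i>0$ and $h_i>0$. The first relation in (5) gives $v_i\ge y_i$, and the second then gives $\gamma_i>0$ and $v_i>y_i$. Thus $y_ih_i=\gamma_iy_i(v_i-y_i)/v_i\le v_i\gamma_i/4$.

Finally, (b) implies $0\le y_-^Th=y_-^TAy_+-y_-^TAy_-$. So $y_-\ne0$ forces $y_-^TAy_+>0$, which proves (e). □

Given an orbit, we write $h^k:=Ay^k$ and let $Q_k$ be the set $Q$ of its $k$th step. We call $k\ge1$ a *cut* if $y^k\not\ge0$. By (a), an orbit that reaches $0$ stays there. If $k\ge1$ is not a cut, then (6) and (c) give

$$v^{k+1}=y^k,\qquad\gamma^{k+1}=h^k,\qquad Q_{k+1}\subseteq Q_k.\tag{9}$$

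If $y_j^k$ is the only negative component of $y^k$, then $v_j^{k+1}=0$ and $\gamma_j^{k+1}=h_j^k+(H_{II})_{jj}|y_j^k|>0$. By (d),

$$y_j^{k+1}=0\quad\text{if $y_j^k$ is the only negative component of $y^k$, }k\ge1.\tag{10}$$

Between cuts, a complementarity gap decreases by the factor $1/4$. This factor is familiar from primal-dual methods for degenerate problems, see Monteiro and Wright [10].

**Lemma 3.2** *An orbit with finitely many cuts tends to zero. If $m\le2$, or if $A$ has no positive off-diagonal entry, then there is a constant $K$ such that $\|y^k\|\le K2^{-k}\|y^0\|$ for all orbits and all $k$.*

**Proof.** Let $V_k:=\sum_{i\in Q_k}v_i^k\gamma_i^k$ for $k\ge1$. By Lemma 3.1(c),

$$(y^k)^TAy^k\le\sum_i(y_i^kh_i^k)_+\le V_k/4.$$

If $k$ is not a cut, the middle term equals $V_{k+1}$ by (9), so $V_{k+1}\le V_k/4$. In any case, (6) gives $V_{k+1}\le c_1\|y^k\|^2$ for $k\ge0$, and hence $V_{k+1}\le c_2V_k$ for $k\ge1$. These constants do not depend on the orbit. This proves the first claim, and the second follows once we show that there is at most one cut.

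By Lemma 3.1(e), there are no cuts if $A$ has no positive off-diagonal entry. So let $m=2$ and $A_{12}>0$, and let $k$ be the first cut, say with $y_2^k<0<y_1^k$. By (10), $y_2^{k+1}=0$. Whenever $j\ge1$ and $y_2^j=0$, Lemma 3.1(e) shows that $j$ is not a cut. Then either $y^j=0$ or $h_2^j=A_{12}y_1^j>0$. In both cases $y_2^{j+1}=0$, by (9) and Lemma 3.1(a), (d). So there is no further cut. □

For $m=3$, there may be infinitely many cuts. We handle them with weighted maxima and the usual invariance argument of LaSalle [9]. By Lemma 3.1(b), all $y^k$ with $k\ge1$ belong to the closed cone

$$\mathcal Y_0:=\{y: y_i<0\Rightarrow h_i\ge0\ \text{ for all } i\}.$$

**Lemma 3.3** *Let $\mathcal Y\subseteq\mathcal Y_0$ be a closed cone, let $T\subseteq\{1,\dots,m\}$, and let $w_i>0$ for $i\in T$. Put*

$$\phi(y):=\max_{i\in T}\,(y_i)_+/w_i.$$

*Suppose that, for every nonzero $y\in\mathcal Y$, the maximum is attained at a leading index. Then every orbit that eventually stays in $\mathcal Y$ tends to zero.*

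**Proof.** A leading index of $y\in\mathcal Y_0$ has $y_i>0$. So $\phi$ is positive on $\mathcal Y\setminus\{0\}$, and by compactness $\|y\|\le c_3\phi(y)$ on $\mathcal Y$ for some $c_3$. By Lemma 3.1(c), every step with $0\ne y\in\mathcal Y$ satisfies $\phi(y)<\phi(v)$.

Consequently, the orbit is bounded and $\phi(y^k)$ eventually decreases to a limit $\phi^*$. An accumulation point of $(v^k,\gamma^k,y^k)$ is a step $(v,\gamma,y)$ with $y\in\mathcal Y$ and $\phi(y)=\phi(v)=\phi^*$. Hence $y=0$ and $\phi^*=0$. □

**Theorem 3.4** *If $\langle A\rangle$ is positive definite, or if $m=3$, then every orbit tends to zero.*

**Proof.** Suppose first that $\langle A\rangle$ is positive definite. It is then a nonsingular M-matrix, so there is $w>0$ with $\langle A\rangle w>0$, see [2]. Let $0\ne y\in\mathcal Y_0$, and let $i$ maximize $|y_i|/w_i$. Then

$$y_ih_i\ge y_i^2\,(\langle A\rangle w)_i/w_i>0.$$

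So $i$ is a leading index and $y_i>0$. Lemma 3.3 applies with $\mathcal Y=\mathcal Y_0$ and $T=\{1,\dots,m\}$.

Now let $m=3$. For a positive diagonal matrix $\Lambda$, replacing $y,A,H_{II}$ by $\Lambda y,\ \Lambda^{-1}A\Lambda^{-1},\ \Lambda^{-1}H_{II}\Lambda^{-1}$ maps orbits to orbits. We may thus assume $A_{ii}=1$, so that $|A_{ij}|<1$ for $i\ne j$. If $A_{12}A_{13}A_{23}\le0$, then $\langle A\rangle$ has the same principal minors as $A$, and the first part applies. Two sign patterns remain.

*Case 1: All off-diagonal entries are positive.* Number the indices so that $A_{12}$ is the smallest of them. Take $T=\{1,2,3\}$ and

$$w_1:=(1-A_{13}^2)^{-1/2},\qquad w_2:=(1-A_{23}^2)^{-1/2},\qquad w_3:=1.$$

Positive definiteness of $A$ gives $|A_{12}-A_{13}A_{23}|<1/(w_1w_2)$.

Let $0\ne y\in\mathcal Y_0$, let $p$ be a leading index, and let $i$ attain $\phi(y)$. Then $y_p>0$ and $y_i>0$. Suppose that $h_i\le0$. Then $i\neq p$, and the third index $j$ must have $y_j<0$, hence $h_j\ge0$. Therefore

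$$0\ge h_i-A_{ij}h_j=(1-A_{ij}^2)y_i+(A_{ip}-A_{ij}A_{jp})y_p.$$

This forces $A_{ip}<A_{ij}A_{jp}$. So $A_{ip}$ is strictly the smallest off-diagonal entry, which means $j=3$. But then the right-hand side exceeds $(y_i/w_i-y_p/w_p)/w_i\ge0$, a contradiction. Thus $i$ is a leading index, and Lemma 3.3 applies with $\mathcal Y=\mathcal Y_0$.

*Case 2: Exactly one off-diagonal entry is positive and two are negative.* We write

$$A=\begin{pmatrix}1&-a&-b\\-a&1&c\\-b&c&1\end{pmatrix},\qquad a,b,c\in(0,1).$$

By Lemma 3.2, it suffices to consider an orbit with infinitely many cuts. In particular, $y^k\ne0$ for all $k$. By Lemma 3.1(e), at each cut one of $y_2^k,y_3^k$ is negative and the other is positive.

We first show that the negative one is eventually always the same. For this purpose, assume by symmetry that $a\ge b$. Suppose that $3\notin Q_k$ and $y_2^k<0$. Then $y_3^k>0$ and $h_2^k\ge0$, and Lemma 3.1(c) gives $h_3^k\le0$. So the leading index is $1$, and $y_1^k>0$. This gives the contradiction

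$$0\le h_2^k-ch_3^k=(1-c^2)y_2^k-(a-bc)y_1^k<0.$$

Hence every cut $k$ with $3\notin Q_k$ has $y_3^k<0$. Moreover, $y_3^k<0$ implies $3\notin Q_{k+1}$, and by (9) the index $3$ cannot enter $Q$ between cuts. So if $y_3^k<0$ at one cut, the same holds at all later cuts. Otherwise, $y_2^k<0$ at all cuts.

We now drop the assumption $a\ge b$ and, interchanging the indices $2$ and $3$ if necessary, assume that $y_3^k<0<y_2^k$ at all sufficiently late cuts. As just seen, $3\notin Q_k$ for all large $k$. By Lemma 3.1(c), the orbit eventually stays in the closed cone

$$\mathcal Y:=\{y\in\mathcal Y_0: y_2\ge0,\ y_3h_3\le0\}.$$

Put $\rho(y):=cy_2-by_1$, so that $h_3=y_3+\rho(y)$. For $y\in\mathcal Y$, the inequality $y_3h_3\le0$ means that $y_3=-\tau\rho(y)$ for some $\tau\in[0,1]$. Thus

$$\begin{pmatrix}h_1\\h_2\end{pmatrix}=A_\tau\begin{pmatrix}y_1\\y_2\end{pmatrix},\qquad A_\tau:=\begin{pmatrix}1-\tau b^2&-(a-\tau bc)\\-(a-\tau bc)&1-\tau c^2\end{pmatrix}.\tag{11}$$

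The argument rests on the identity

$$A_\tau\begin{pmatrix}c\\b\end{pmatrix}=\begin{pmatrix}c-ab\\b-ac\end{pmatrix}\quad\text{for all }\tau.\tag{12}$$

*Case 2a: $c>ab$ and $b\ge ac$.* Take $T=\{1,2\}$ and $w:=(c,b+\varepsilon)^T$ with $0<\varepsilon<c-ab$. By (12), $A_\tau w>0$ for all $\tau\in[0,1]$.

Let $0\ne y\in\mathcal Y$. Its leading indices lie in $T$, so $\phi(y)>0$. If $y_1<0$, then $2$ is a leading index and attains $\phi(y)$. If $y_1\ge0$, let $i$ attain $\phi(y)$. When $a-\tau bc\le0$, (11) gives $h_i>0$ directly. Otherwise, it gives $h_i\ge\phi(y)(A_\tau w)_i>0$. Hence Lemma 3.3 shows that the orbit tends to zero.

*Case 2b: $b<ac$ or $c\le ab$.* We show that this case is incompatible with infinitely many cuts. Either inequality implies $a>bc$. For $y\in\mathcal Y$, the assumption $y_1<0$ would then give $h_1<0$ by (11), which is impossible in $\mathcal Y_0$. So, for large $k$, only $y_3^k$ can be negative, and $v_i^k=y_i^{k-1}$ for $i=1,2$. We consider only such $k$ and put $\rho_k:=\rho(y^k)$.

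At a cut $k$, we have $\rho_k>0$, and $y_3^{k+1}=0$ by (10). If $y_3^j=0$ and $\rho_j>0$, then $j$ is not a cut and $\gamma_3^{j+1}=\rho_j>0$, so that $y_3^{j+1}=0$ by Lemma 3.1(d). Hence $\rho_j\le0$ for some $j$ between any two cuts. It follows that both $\rho_k>0$ and $\rho_k\le0$ occur infinitely often.

Suppose that $b<ac$ and $\rho_k\le0$. Then $y_1^k>0$, since otherwise $y^k=0$. By (11) and (12),

$$ch_2^k\le(b-ac)y_1^k<0.$$

So $y_2^k\ge y_2^{k-1}$ by Lemma 3.1(b). The leading index must be $1$, so $y_1^k<y_1^{k-1}$ by Lemma 3.1(c). Thus $\rho_{k-1}<\rho_k\le0$. In other words, once $\rho_k$ is positive, it remains positive.

Suppose that $c\le ab$ and $\rho_k>0$. By (11) and (12),

$$bh_1^k<(c-ab)y_2^k\le0.$$

In the same way, we get $y_1^k\ge y_1^{k-1}$ and $y_2^k<y_2^{k-1}$, so $\rho_{k-1}>\rho_k>0$. In other words, once $\rho_k$ is nonpositive, it remains nonpositive.

In both situations we have reached a contradiction. □

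## 4 Local Convergence Analysis

A compactness argument carries the results on orbits over to Algorithm 2.1.

**Theorem 4.1** *Let $x^*$ satisfy the first order conditions of (P) and SSOSC, and let $m\ge1$ be the number of its degenerate indices. Let $A$ be the matrix (2), formed after all active bounds have been turned into lower bounds. Consider the following statement for a number $\theta\in(0,1)$:*

*($*$) There are $\delta_1,C>0$ such that, for every $x^0\in\operatorname{int}(\mathcal B)$ with $\|x^0-x^*\|\le\delta_1$, Algorithm 2.1 is well-defined and $\|x^k-x^*\|\le C\theta^k\|x^0-x^*\|$ for all $k$.*

*(a) If $m\le2$, or if $A$ has no positive off-diagonal entry, then ($*$) holds for every $\theta\in(1/2,1)$.*

*(b) If $m=3$, or if $\langle A\rangle$ is positive definite, then ($*$) holds for some $\theta\in(0,1)$.*

**Proof.** (a) Let $\theta\in(1/2,1)$. With the constants from Lemmas 2.2, 2.4, and 3.2, choose $N$ such that $c_0KL\,2^{1-N}<\theta^N$. Then $\|x^N\|\le\theta^N\|x^0\|$ for all interior $x^0$ sufficiently close to $0$. Indeed, a sequence of counterexamples would give, by Lemmas 2.4 and 3.2,

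$$\theta^N\le\|\xi^N\|\le c_0\|y^{N-1}\|\le c_0KL\,2^{1-N}.$$

Applying this estimate to consecutive blocks of $N$ iterations, and Lemma 2.2 within each block, we obtain ($*$).

(b) Suppose that, for every $\nu\ge1$, there is an interior point $x^{\nu,0}$ of norm $t_\nu\le\delta L^{-\nu}/\nu$ such that $\|x^{\nu,k}\|>t_\nu/2$ for $k=1,\dots,\nu$. Lemma 2.4 then gives an orbit with $c_0\|y^k\|\ge1/2$ for all $k$. This contradicts Theorem 3.4.

Hence there is an $N$ such that, for every interior $x^0$ with $\|x^0\|\le\delta L^{-N}/N$, one of the iterates $x^1,\dots,x^N$ has norm at most $\|x^0\|/2$. Restarting from that iterate and using Lemma 2.2, we obtain $\|x^k\|\le2L^N2^{-k/N}\|x^0\|$ for all $k$. □

The number $1/2$ in (a) cannot be improved. For $f(x)=\frac12\|x\|^2$ on $[0,1]^m$, we have $\hat x=x/2$, and therefore $\|x^{k+1}\|/\|x^k\|\to1/2$.

## 5 Examples of Slow Convergence and of Nonconvergence

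We now show that the restrictions on $m$ in Theorem 4.1 are sharp. In both examples, $f(x)=\frac12x^THx$ with $H$ positive definite. So $x^*=0$ is the only stationary point, SSOSC holds, and $\hat x$ is the unique solution of

$$H\hat x=E(x)(x-\hat x).\tag{13}$$

Each example has a symmetry $\Pi$ that preserves $f$ and $\mathcal B$ and commutes with the iteration. We construct a set that is mapped into itself by $x\mapsto\Pi x^+$.

**Theorem 5.1** *For every $\theta\in(2/3,1)$, there is a problem (P) with $n=4$, a strictly convex quadratic objective, and three degenerate indices at its solution $x^*$, with the following property. There is an open set $U\subseteq\operatorname{int}(\mathcal B)$ with $x^*$ in its closure such that, for all $x^0\in U$, Algorithm 2.1 satisfies*

$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=\theta.$$

**Proof.** Choose $\varepsilon\in(0,1)$ with $\theta=(1+\varepsilon)/(1+2\varepsilon)$. Let $\mathcal B:=[0,1]^3\times[-1,1]$ and

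$$f(x):=\tfrac12(x_1+x_2+x_3)^2+\tfrac\varepsilon2(x_2^2+x_3^2)+(x_2-x_3+x_4)^2.$$

The symmetry is $\Pi x:=(x_1,x_3,x_2,-x_4)$. Fix $q_0$ with $1/2<q_0<1/(1+\varepsilon)$. For small $t>0$, put

$$\Omega:=\{p\,(1,\alpha,\beta,q): 0<p\le t,\ 0<\alpha\le t,\ 0<\beta\le\sqrt t,\ q_0\le q\le1\}.$$

In this proof, $o(1)$ refers to $(p,\alpha,\beta)\to0$, uniformly in $q$. For $x\in\Omega$, we have

$$\gamma:=g(x)/p=(1,\,1+2q,\,1-2q,\,2q)+o(1).$$

Thus $E_1=\gamma_1$, $E_2=\gamma_2/\alpha$, and $E_3,E_4=O(p)$. Write $\hat x=py$. The second row of (13) becomes $\alpha(Hy)_2=\gamma_2(\alpha-y_2)$. With this row so written, the coefficients of the system converge uniformly to those of the nonsingular system

$$(Hy)_1=1-y_1,\qquad y_2=0,\qquad(Hy)_3=(Hy)_4=0.$$

Its last two equations give $y_4=y_3=-y_1/(1+\varepsilon)$, and the first then gives $y_1=\theta$. Consequently,

$$y=\theta\Big(1,\,0,\,-\frac1{1+\varepsilon},\,-\frac1{1+\varepsilon}\Big)+o(1),\qquad y_2=O(\alpha).$$

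Since $y_3<0$ and $1-\sigma_k=O(p)$, it follows from (1) that $\Pi x^+=p'(1,\alpha',\beta',q')$ with

$$p'/p=\theta+o(1),\qquad\alpha'=O(p\beta),\qquad\beta'=O(\alpha),\qquad q'=\frac1{1+\varepsilon}+o(1).$$

For sufficiently small $t$, this shows that $\Pi x^+\in\Omega$ and $p'\le\frac{1+\theta}2\,p$. Along the iteration, we therefore get in turn $p\to0$, $\alpha\to0$, $\beta\to0$, $q\to1/(1+\varepsilon)$, and $p'/p\to\theta$. The claim follows with $U:=\operatorname{int}(\Omega)$. □

With a fourth degenerate index, the projection can undo more than the Newton step achieves.

**Theorem 5.2** *For every $m\ge4$, there is a problem (P) with $n=m$, a strictly convex quadratic objective, and $m$ degenerate indices at its solution $x^*$, with the following property. There are an open set $U\subseteq\operatorname{int}(\mathcal B)$ with $x^*$ in its closure and a constant $\kappa>0$ such that, for all $x^0\in U$ and all $\sigma\in(0,1)$, Algorithm 2.1 is well-defined, the sequence $\{x^k\}$ has no limit, and*

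$$\liminf_{k\to\infty}\|x^k-x^*\|\ge\kappa.$$

**Proof.** Let first $m=4$. For a small $t>0$ to be fixed below, take

$$H:=\begin{pmatrix}100&100&-90&-87\\100&104&-87&-84\\-90&-87&100&100\\-87&-84&100&104\end{pmatrix},\qquad l:=0,\qquad u:=(1,t,1,t).$$

The symmetry is $\Pi x:=(x_3,x_4,x_1,x_2)$. On its two eigenspaces, $H$ acts as

$$\begin{pmatrix}10&13\\13&20\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}190&187\\187&188\end{pmatrix}.$$

These matrices have determinants $31$ and $751$, so $H$ is positive definite. Define

$$\Omega:=\Big\{tp\,(1,\alpha,q,\beta): 0<p\le\tfrac1{10},\ \ \tfrac35\le q\le\tfrac34,\ \ 0<\alpha\le t,\ \ 0<\beta\le\sqrt t\Big\}.$$

In this proof, $o(1)$ refers to $t\to0$. All error terms are uniform on $\Omega$ and independent of $\sigma$.

*The Newton step.* Put

$$\omega:=87-100q\in[12,27],\qquad e:=100-90q=21.7+0.9\,\omega\in[32.5,46].$$

For $x\in\Omega$, we have

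$$\gamma:=g(x)/(tp)=(e,\ 100-87q,\ -\omega-3,\ -\omega)+o(1),$$

with signs $(+,+,-,-)$. Hence

$$E_1=e+o(1),\qquad E_2=\frac{\gamma_2}{\alpha},\qquad E_3=\frac{tp|\gamma_3|}{1-tpq}=o(1),\qquad E_4=\frac{p|\gamma_4|}{1-p\beta}=p\omega+o(1).$$

Write $\hat x=tp\,y$, and multiply the second row of (13) by $\alpha$ as before. The coefficients then converge uniformly to those of the system consisting of $y_2=0$ and

$$\begin{aligned}100y_1-90y_3-87y_4&=e(1-y_1),\\-90y_1+100y_3+100y_4&=0,\\-87y_1+100y_3+104y_4&=-p\omega y_4.\end{aligned}$$

This system is nonsingular for all $(p,q)$ in the compact set $R:=[0,\frac1{10}]\times[\frac35,\frac34]$. Solving it, we obtain

$$y=\mu\,(1,\ 0,\ 0.9+z,\ -z)+o(1),\qquad z:=\frac3{4+p\omega},\qquad\mu:=\frac e{e+19-3z},\tag{14}$$

where $30/67\le z\le3/4$. The second row also gives $y_2=O(\alpha)$.

*The projection.* Since $y_4<0$ and $1-\sigma_k=O(t)$, it follows from (1) and (14) that $\Pi x^+=tp'(1,\alpha',q',\beta')$ with

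$$\frac{p'}p=r+o(1),\qquad q'=\frac1{0.9+z}+o(1),\qquad\alpha'=O(t\beta),\qquad\beta'=O(\alpha),\tag{15}$$

where $r=r(p,q):=\mu\,(0.9+z)$.

*Invariance of $\Omega$.* For small $t$, (15) gives $0<\alpha'\le t$ and $0<\beta'\le\sqrt t$. Since $1/(0.9+z)\in[0.606,0.742]$, it also gives $q'\in[\frac35,\frac34]$.

It remains to bound $p'$. The function $p\,(0.9+z)$ is increasing in $p$, and $19-3z\ge16.75$. Hence, on $R$,

$$pr\le\frac1{10}\Big(0.9+\frac{30}{40+\omega}\Big)\frac e{e+16.75}.$$

The right-hand side is less than $1/10$ if and only if

$$(26-0.1\,\omega)(21.7+0.9\,\omega)<16.75\,(40+\omega),$$

that is, $0.09\,\omega^2-4.48\,\omega+105.8>0$. This holds because the discriminant is negative. By compactness of $R$, we get $p'\le1/10$ for small $t$. Thus $\Pi x^+\in\Omega$.

*Expansion near the solution.* On $R$, we have

$$r(p,q)\ge1.34\cdot\frac{32.5}{51.5}>0.84,\qquad r(0,q)=\frac{1.65\,e}{e+16.75}\ge\frac{1.65\cdot32.5}{49.25}>1.08.$$

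By continuity, there is $p_0\in(0,\frac1{10})$ such that, for all sufficiently small $t$,

$$p'\ge0.8\,p\ \text{ on }\Omega,\qquad p'\ge1.05\,p\ \text{ if }p\le p_0.$$

Fix such a $t$, and let $x^0\in U:=\operatorname{int}(\Omega)$. Then $\Pi^kx^k\in\Omega$ for all $k$. The parameter $p$ of these points grows until it exceeds $p_0$, and afterwards it never falls below $0.8\,p_0$. So $\max\{x_1^k,x_3^k\}\ge\kappa:=0.8\,tp_0$ for all large $k$. Since $x_3^k/x_1^k$ is alternately at most $3/4$ and at least $4/3$, the sequence has no limit.

*More variables.* For $m>4$, add $\frac12\sum_{i>4}x_i^2$ to $f$, with bounds $0\le x_i\le1$, and start these variables in $(0,t)$. They satisfy $\hat x_i=x_i/2$ and so remain in $(0,t)$. They affect the first four variables only through $\sigma_k$, and $1-\sigma_k=O(t)$ still holds. The proof above therefore applies unchanged. □

## 6 Final Remarks

Under SSOSC, the projected Coleman-Li Newton method is guaranteed to be locally convergent for up to three degenerate indices, and for no larger number. The modified scalings of [7, 8] were introduced in order to recover a quadratic rate. Theorem 5.2 shows that, within the projected framework, the unmodified scaling can lose local convergence itself. The convergence theorems of [7, 8] apply to both examples of Section 5, so the modified methods solve them at a locally quadratic rate.

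Our results concern the local method with projected full steps. They make no statement about the line search and trust-region methods of [4, 5], which enforce a decrease of $f$. For $m\ge4$, Theorem 4.1 gives sufficient conditions on the Hessian, but a characterization of all Hessians for which Algorithm 2.1 is locally convergent remains open.

## References

[1] I. Ben Gharbia and J. Ch. Gilbert: *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*. Mathematical Programming 134, 2012, pp. 349–364.

[2] A. Berman and R. J. Plemmons: *Nonnegative Matrices in the Mathematical Sciences*. SIAM, Philadelphia, 1994.

[3] D. P. Bertsekas: *Projected Newton methods for optimization problems with simple constraints*. SIAM Journal on Control and Optimization 20, 1982, pp. 221–246.

[4] T. F. Coleman and Y. Li: *On the convergence of interior reflective Newton methods for nonlinear minimization subject to bounds*. Mathematical Programming 67, 1994, pp. 189–224.

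[5] T. F. Coleman and Y. Li: *An interior trust region approach for nonlinear minimization subject to bounds*. SIAM Journal on Optimization 6, 1996, pp. 418–445.

[6] A. Griewank: *Starlike domains of convergence for Newton's method at singularities*. Numerische Mathematik 35, 1980, pp. 95–111.

[7] M. Heinkenschloss, M. Ulbrich, and S. Ulbrich: *Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption*. Mathematical Programming 86, 1999, pp. 615–635.

[8] C. Kanzow and A. Klug: *On affine-scaling interior-point Newton methods for nonlinear minimization with bound constraints*. Computational Optimization and Applications 35, 2006, pp. 177–197.

[9] J. P. LaSalle: *The Stability of Dynamical Systems*. SIAM, Philadelphia, 1976.

[10] R. D. C. Monteiro and S. J. Wright: *Local convergence of interior-point algorithms for degenerate monotone LCP*. Computational Optimization and Applications 3, 1994, pp. 131–155.

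[11] C. Oberlin and S. J. Wright: *An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems*. Mathematical Programming 117, 2009, pp. 355–386.
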